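\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}

\title{Elementary variance analysis of the multilevel Monte Carlo estimator for expected information gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected information gain of a Bayesian experiment is a nested expectation with a logarithm between the two integrals. Goda, Hironaka and Iwamoto showed that an antithetic multilevel Monte Carlo (MLMC) estimator computes it to root-mean-square accuracy $\varepsilon$ at cost $O(\varepsilon^{-2})$. Their bounds on the multilevel corrections use moments of arbitrarily high order of a sample mean, obtained from the Burkholder--Davis--Gundy inequality. In this paper we give a short proof of the same bounds, with explicit constants, from the inequalities of Minkowski, Jensen and H\"older alone. The idea is to divide the inner sample into quarters, so that the singular factor and the small factor in a correction become conditionally independent. A separate refinement improves the variance exponent.
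\\
\textbf{Keywords:} expected information gain, multilevel Monte Carlo, antithetic coupling
\end{abstract}

\section{Introduction}
This work concerns a basic computation in Bayesian experimental design. Let $\theta$ be an unknown quantity with prior density $p(\theta)$, and let $Y$ be data with likelihood $p(Y\,|\,\theta)$ and marginal density $p(Y)=\EE_\theta[p(Y\,|\,\theta)]$. Following Lindley \cite{L56}, one rates the experiment by its \emph{expected information gain}
\[ U=\EE[P],\qquad P=\log p(Y\,|\,\theta)-\log p(Y), \]
where $(\theta,Y)$ follows the joint distribution. Usually $p(Y)$ must itself be estimated by an average, and the logarithm of that average has to be controlled near zero.

Goda, Hironaka and Iwamoto \cite{GHI20} constructed an MLMC estimator for $U$, and their main theorem gives decay rates for the mean and the variance of its corrections. Our aim is a simpler proof of that theorem. Section~\ref{sec:estimators} recalls the estimator and reviews the existing analysis. Section~\ref{sec:variance} contains the entire proof. Section~\ref{sec:sharper}, which that proof does not need, gives a better exponent, and Section~\ref{sec:conclusion} lists some open questions.

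\section{Nested and multilevel Monte Carlo}\label{sec:estimators}
Let $\theta^{(1)},\theta^{(2)},\ldots$ be i.i.d.\ samples from the prior, independent of $(\theta,Y)$, and put
\[ X_m=\frac{p(Y\,|\,\theta^{(m)})}{p(Y)},\qquad X=X_1. \]
Given $Y$, the $X_m$ are i.i.d.\ with mean $1$. Replacing $p(Y)$ in $P$ by the average of $M_\ell=M_02^\ell$ likelihood values gives
\[ P_\ell=P-\log\Big(\frac1{M_\ell}\sum_{m=1}^{M_\ell}X_m\Big). \]
Nested Monte Carlo averages copies of a single $P_L$, at cost $O(\varepsilon^{-3})$ \cite{R03,BDELT18}. The MLMC estimator of \cite{GHI20} instead adds independent sample means of $Z_0=P_0$ and of the antithetic corrections
\begin{equation}\label{eq:Z}
Z_\ell=\frac{\log A+\log B}{2}-\log\frac{A+B}{2}
=-\frac12\log\Big(1+\frac{(A-B)^2}{4AB}\Big),\qquad \ell\ge1.
\end{equation}
Here $A$ and $B$ are the averages of the first and second halves of $X_1,\ldots,X_{M_\ell}$. The unknown factor $p(Y)$ cancels, and $\EE[Z_\ell]=\EE[P_\ell-P_{\ell-1}]$.

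In \cite[Theorem~2]{GHI20}, Goda et al.\ bounded $Z_\ell$ assuming $X\in L^p$ and $\log X\in L^q$. They wrote $Z_\ell$ in terms of three Taylor remainders and bounded each by a product $|x-1|^r\max(-\log x,1)$. Both factors involve the same sample mean $x$, so they are separated by H\"older's inequality. This calls for a moment of $x-1$ of order $\min(p,4q/(q-2))$, which can be arbitrarily large. The required bound is \cite[Lemma~1]{GG19}, a consequence of the Burkholder--Davis--Gundy inequality. Later, Ishikawa and Goda \cite{IG21}, He et al.\ \cite{HXW21} and Yang et al.\ \cite{YXH24} carried this analysis over to other inference problems. We know of no different proof.

We keep two devices from \cite{GHI20}: a free exponent between $1$ and $2$, and the use of convexity for the logarithm of a mean. The change is that our two factors involve disjoint samples. Given $Y$, the norm of their product then factorizes exactly, and no moment of a sample mean beyond the fourth is needed. Splitting a sample into independent blocks is itself an old idea, familiar from the median-of-means estimator \cite{NY83}.

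\section{MLMC variance analysis}\label{sec:variance}
\subsection{Decay of the corrections}
We write $\|V\|_u=\EE[|V|^u]^{1/u}$ and $\|V\|_{u,Y}=\EE[|V|^u\,|\,Y]^{1/u}$. The function $\log^-x=\max(-\log x,0)$ is convex and non-increasing.

The following lemma is a classical consequence of the Marcinkiewicz--Zygmund inequality \cite{MZ37}. In the range we need, the standard device of expanding the square proves it directly.

\begin{lemma}\label{lem:mean}
Let $\overline\xi$ be the average of $N$ i.i.d.\ copies of a zero-mean variable $\xi\in L^u$, where $2\le u\le4$. Then $\|\overline\xi\|_u^2\le 3\|\xi\|_u^2/N$.
\end{lemma}

\begin{proof}
Since $1\le u/2\le2$ and the products $\xi_i\xi_j$, $i<j$, are orthogonal,
\[ N^2\|\overline\xi\|_u^2
\le\Big\|\sum_i\xi_i^2\Big\|_{u/2}+2\Big\|\sum_{i<j}\xi_i\xi_j\Big\|_2
\le N\|\xi\|_u^2+2N\|\xi\|_2^2\le 3N\|\xi\|_u^2. \qedhere \]
\end{proof}

We can now prove the main theorem of \cite{GHI20}. As in the proof given there, the moment assumptions refer to an inner sample, which is independent of $Y$.

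\begin{theorem}[Goda, Hironaka and Iwamoto]\label{thm:main}
Suppose that $\EE[X^p]<\infty$ and $\EE[|\log X|^q]<\infty$ for some $p,q>2$ with $(p-2)(q-2)\ge4$. Then
\[ \EE[|Z_\ell|]=O(2^{-\ell})\quad\text{and}\quad
\VV[Z_\ell]\le\EE[Z_\ell^2]=O(2^{-r\ell}),\qquad r=\min\Big(\frac{p(q-2)}{2q},2\Big). \]
\end{theorem}

\noindent In \cite{GHI20} the first exponent is written as $\min(\frac{p(q-1)}{2q},1)$, which equals $1$ under these assumptions.

\begin{proof}
The condition on $p,q$ says that $1/p+1/q\le1/2$. Hence both $(k,s)=(1,2)$ and $(k,s)=(2,r)$ satisfy
\begin{equation}\label{eq:exponents}
1\le s\le2,\qquad 2\le ks\le4,\qquad s/p+1/q\le 1/k.
\end{equation}
Let $\ell\ge2$, and let $a,a',b,b'$ be the averages of the four quarters of the sample, each of size $N=M_\ell/4$. They are almost surely positive, and $A=(a+a')/2$, $B=(b+b')/2$.

Applying $\log(1+x/y)\le\log(1+x)+\log^-y$ twice in \eqref{eq:Z} gives
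\begin{equation}\label{eq:split}
2|Z_\ell|\le\log\big(1+4(A-B)^2\big)+\log^-(4A)+\log^-(4B).
\end{equation}
For the first term we use $\log(1+x^2)\le\min(|x|,x^2)\le|x|^s$. The second term, $\log^-(2a+2a')$, is at most $\log^-a$. It also vanishes unless $a'<1/2$, in which case $4|a'-1|^s\ge1$. The same holds for the third term with $b,b'$, so
\begin{equation}\label{eq:key}
|Z_\ell|\le 2|A-B|^s+2|a'-1|^s\log^-a+2|b'-1|^s\log^-b.
\end{equation}

Given $Y$, the variables $a,a',b,b'$ are i.i.d. Thus the norm of each product in \eqref{eq:key} factorizes, and $\|A-B\|_{ks,Y}\le2\|a-1\|_{ks,Y}$ by Minkowski's inequality. Convexity gives $\log^-a\le\frac1N\sum_{m=1}^N|\log X_m|$. Using Lemma~\ref{lem:mean} together with $ks\le p$ and $k\le q$, we obtain
\begin{align*}
\|Z_\ell\|_{k,Y}&\le4\,\|a-1\|_{ks,Y}^s\big(2+\|\log^-a\|_{k,Y}\big)\\
&\le12\,N^{-s/2}\,\|X-1\|_{p,Y}^s\big(2+\|\log X\|_{q,Y}\big).
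\end{align*}
Since $s/p+1/q\le1/k$, H\"older's inequality with respect to $Y$ yields
\begin{equation}\label{eq:explicit}
\|Z_\ell\|_k\le12\,N^{-s/2}\,\|X-1\|_p^s\big(2+\|\log X\|_q\big).
\end{equation}
The two choices of $(k,s)$ give the two claims. At the remaining level, \eqref{eq:split} and the same convexity bound show that $Z_1\in L^2$.
\end{proof}

\begin{remark}\label{rem:cost}
The complexity bound follows as in \cite{GHI20}. By the MLMC theorem \cite{G08,G15}, cost $O(\varepsilon^{-2})$ is attained if level $\ell$ has cost $O(2^\ell)$, bias $O(2^{-\ell})$ and variance $O(2^{-\beta\ell})$ with $\beta>1$. Here $\EE[P^2]=\EE[X\log^2X]<\infty$, and $P_\ell-P$ is bounded in $L^2$ and tends to $0$ almost surely. So $Z_0\in L^2$ and $|\EE[P_\ell-P]|\le\sum_{j>\ell}\EE[|Z_j|]=O(2^{-\ell})$. Finally, $\beta=r>1$ when $(p-2)(q-2)>4$.
\end{remark}

\subsection{Importance sampling}
Apart from the moment assumptions, we used only that the $X_m$ are conditionally i.i.d.\ with mean $1$. The proof therefore applies without change when the inner samples come from a density $\pi(\cdot\,|\,Y)$ that is positive wherever the prior is, with
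\[ X_m=\frac{p(Y\,|\,\theta^{(m)})\,p(\theta^{(m)})}{p(Y)\,\pi(\theta^{(m)}\,|\,Y)}. \]
This recovers \cite[Remark~3]{GHI20}.

\section{A sharper rate}\label{sec:sharper}
With more blocks and a standard truncation, the same decomposition replaces $p/2$ by $p-1$ in the variance exponent.

\begin{theorem}\label{thm:sharp}
Suppose that $\EE[X^p]<\infty$ and $\EE[|\log X|^q]<\infty$ for some $p,q>2$ with $(p-2)(q-2)\ge2$. Then
\[ \EE[|Z_\ell|]=O(2^{-\ell})\quad\text{and}\quad \EE[Z_\ell^2]=O(2^{-\rho\ell}),\qquad
\rho=\min\Big(\frac{(p-1)(q-2)}{q},2\Big). \]
\end{theorem}

\begin{proof}
The pair $(k,s)=(1,2)$ still satisfies \eqref{eq:exponents}, because $(p-2)(q-1)\ge2$. So \eqref{eq:explicit} gives the first claim.

For the second, note that $1\le\rho\le2$ and $\rho+1\le p$. Let $\ell\ge3$ and $n=M_{\ell-1}$. Given $Y$, the difference $A-B$ is the average of $n$ i.i.d.\ copies of the symmetric variable $D=X_1-X_{n+1}$. Write $A-B=S+T$, where $S$ averages the copies of $D'=D\,\mathbf 1_{\{|D|\le n\}}$. Arguing as for \eqref{eq:split}, and using that $\log(1+x^2)$ is $1$-Lipschitz, we have
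\[ 2|Z_\ell|\le16S^2+4|T|+\log^-(8A)+\log^-(8B). \]
In this proof $\EE'$ denotes expectation given $Y$. By the Cauchy--Schwarz inequality, $(\EE'[D'^2])^2\le\EE'[|D'|]\,\EE'[|D'|^3]\le2\,\EE'[|D'|^3]$. Both $D'$ and $D-D'$ have conditional mean zero, so
\begin{align*}
\EE'[S^4]&\le\frac{\EE'[D'^4]}{n^3}+\frac{3(\EE'[D'^2])^2}{n^2}\le\frac{7\,\EE'[|D'|^3]}{n^2}\le\frac{7\,\EE'[|D|^{\rho+1}]}{n^\rho},\\
\EE'[T^2]&=\frac{\EE'[D^2\mathbf 1_{\{|D|>n\}}]}{n}\le\frac{\EE'[|D|^{\rho+1}]}{n^\rho}.
\end{align*}
Hence $\EE[S^4]$ and $\EE[T^2]$ are $O(n^{-\rho})$.

Next write $A=(a_1+\dots+a_4)/4$, with the $a_i$ averages over disjoint blocks of size $n/4$, and put $v=\EE'[X^2]$. The term $\log^-(8A)$ is at most $\log^-a_1$, and vanishes unless $a_2,a_3<1/2$. By conditional independence and Chebyshev's inequality,
\[ \EE'\big[(\log^-(8A))^2\big]\le\|\log X\|_{q,Y}^2\min(1,16v/n)^2\le\|\log X\|_{q,Y}^2\,(16v/n)^\rho. \]
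Jensen's inequality for the probability measure $X\,d\PP(\cdot\,|\,Y)$ gives $v^{p-1}\le\EE'[X^p]$, so $v\in L^{p-1}$. As $2/q+\rho/(p-1)\le1$, H\"older's inequality shows that the right-hand side has expectation $O(n^{-\rho})$. The same holds for $B$.
\end{proof}

By the argument of Remark~\ref{rem:cost}, the condition $(p-2)(q-2)>2$ already gives cost $O(\varepsilon^{-2})$.

\begin{remark}
For general likelihoods, the exponent $\rho$ cannot be increased when $\rho<2$. Let $\theta$ be uniform on $[0,1)$, and let $J\ge1$ be independent of $\theta$ with $\PP(J=j)\propto j^{-2}2^{-(p-1)j}$. Put $\eta_j=\exp(-2^{(p-1)j/q})$. The data are $Y=(J,W)$, where $W=\lfloor2^J\theta\rfloor$ with probability $1-\eta_J$, and otherwise $W$ is drawn uniformly from $\{0,\ldots,2^J-1\}$.

Given $Y$ with $J=j$, the variable $X$ equals $\eta_j+(1-\eta_j)2^j$ with probability $2^{-j}$, and $\eta_j$ otherwise. Thus $\EE[X^p\,|\,Y]\le2^{(p-1)j}$ and $\EE[|\log X|^q\,|\,Y]\le2^{(p-1)j}+j^q2^{-j}$, so both moment assumptions hold.

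Take $M_0=1$ and $\ell=j+1$. Given $J=j$, the event $\{A=\eta_j,\ B\ge1\}$ has probability $z(1-z)\ge1/8$, where $z=(1-2^{-j})^{2^j}\in[1/4,1/2]$. On this event $|Z_\ell|\ge\frac12\log(1/\eta_j)-\log2$. Hence $\EE[Z_\ell^2]\ge c\,\ell^{-2}2^{-\rho\ell}$ for some $c>0$ and all large $\ell$. Since $(\EE[Z_\ell])^2=O(2^{-2\ell})$, the variance has a lower bound of the same order.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have derived the theorem of Goda, Hironaka and Iwamoto from the pointwise bound \eqref{eq:key}, in which each product has conditionally independent factors. One computation covers both the mean and the variance, and no martingale inequality is involved.

Two questions are not addressed here:
\begin{itemize}
\item the optimal variance exponent for models with additive Gaussian noise. The example in Section~\ref{sec:sharper} is not of this form.
\item an analogue for randomized quasi-Monte Carlo inner samples. The bound \eqref{eq:key} still holds, but the quarters of the sample need no longer be independent.
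\end{itemize}

\end{document}
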